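# Bernstein Polynomials and Learning from Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braess and Sauer gave a rule that learns a distribution on $m+1$ letters from $n$ observations with worst-case Kullback–Leibler risk $(1+o(1))\,m/(2n)$ for fixed $m$. We prove a one-sided inequality for $x\log x$ in the Bernstein basis and use it to compute this risk exactly: it equals $\log(1+2m/(4n+3))$ for all $n\ge2$ and $m\ge1$. We then extend their theorem to all discrete Bayesian networks. For a network with $d$ parameters and $n\ge3$, the minimax risk is at most $d/(2(n+1))$, and the same bound holds for the excess risk when the source lies outside the model. A lower bound matches it up to a factor $1-O(1/n)$, uniformly in the number of variables when the alphabets and in-degrees are bounded.

*Key words:* Bernstein polynomials, Kullback–Leibler risk, finite samples, Bayesian networks

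## 1 Introduction

The redundancy of a code built from a sample is the difference between a polynomial in Bernstein form and the entropy function. Let a source have probabilities $u=(u_0,\dots,u_m)$ in the unit simplex $\Delta_m$, and let a rule $q$ assign a distribution $q(\alpha)$ to the counts $\alpha$ of a sample of length $n$. The expected redundancy is

$$F_{n,q}(u):=\sum_{|\alpha|=n}\binom n\alpha u^\alpha\sum_{j=0}^m u_j\log\frac{u_j}{q_j(\alpha)}, \tag{1.1}$$

and the minimax risk is $R_{n,m}:=\inf_q\max_uF_{n,q}(u)$. Following work of Cover [6] and Krichevskiy [12], Braess and Sauer [4, Theorem 8] studied the rule that adds $1/2$ to a count of zero, $1$ to a count of one and $3/4$ to all other counts, and then normalizes. They proved that

$$\lim_{n\to\infty}\,n\max_uF_{n,q}(u)=\frac m2 \tag{1.2}$$

for fixed $m$. No rule has a smaller limit. Near the boundary, their proof passes to a limit function that is examined numerically.

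Later refinements are also asymptotic. Paninski [14] treated growing alphabets, Komaki [11] found the term of order $n^{-2}$ when a neighborhood of the boundary is removed, and Bondaschi and Gastpar [3] studied the prediction of blocks. The standard bound for a given pair $(n,m)$ is still that of Laplace's add-one rule, $\log(1+m/(n+1))$; see [5,13]. For large $n$ it is too large by a factor of two.

We replace (1.2) by an identity. For the same rule,

$$\max_uF_{n,q}(u)=\log\Big(1+\frac{2m}{4n+3}\Big)\qquad\text{for all } n\ge2,\ m\ge1, \tag{1.3}$$

and the maximum is attained only at the vertices (Theorem 5). This also decides the inequality $(n+1)F_{n,q}\le m/2$, which is stated without proof at the end of [4]. For $n\ge2$ it is true when $m\ge2$ and false when $m=1$. A small change of one weight makes it true for all $n,m\ge1$.

With bounds for every sample size, we can go beyond a single simplex. The standard estimators for a Bayesian network with $d$ free parameters treat each conditional distribution separately; cf. [2,7]. Laplace's rule then gives the bound $d/(n+1)$. The limit (1.2) does not suffice to halve it, because a configuration of probability about $1/n$ is observed only a few times and still contributes a risk of order $1/n$. We show in Theorem 10 that the minimax risk $R_n(G)$ of every network $G$ satisfies

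$$\Big(1-\frac{9M}{n+1}\Big)\frac{d}{2(n+1)}\le R_n(G)\le\frac d{2(n+1)}\qquad\text{for } n\ge3. \tag{1.4}$$

Here $M$ is bounded in terms of the alphabet sizes and in-degrees alone, so $d$ may be much larger than $n$. The upper bound also holds for the excess risk under an arbitrary source. A network with one variable is the setting of (1.2).

The main step is a univariate inequality. We write $x\log x$ exactly as a polynomial minus a positive integral. All but two of the resulting Bernstein coefficients are treated by a monotonicity argument, and the integral controls those two. The numerical part of the proof consists of the four rows of a table and can be checked by hand.

## 2 The Interior Coefficients

We write $B_k^n(x):=\binom nkx^k(1-x)^{n-k}$ and $\nu:=n+1$. In this section and the next, $n\ge2$ is fixed. Given a parameter $\tau$ with $0\le\tau\le1/(48\nu)$, define the weights

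$$a_n(k):=\begin{cases}1/2, & k=0,\\ 2, & k=1,\\ k+3/4, & 2\le k<n,\\ n+3/4+\tau, & k=n,\end{cases}\qquad b(k):=a_n(k)-k-\frac12. \tag{2.1}$$

The weights of [4] correspond to $\tau=0$. The normalization in Section 4 will lead to the number

$$N:=\frac{18}5\quad(n=2),\qquad N:=\frac{40}9\quad(n=3),\qquad N:=\nu+\frac13\quad(n\ge4). \tag{2.2}$$

In all cases $1/3\le N-\nu\le3/5$.

**Theorem 1** *The function*

$$g(x):=x\log x-x\sum_{k=0}^nB_k^n(x)\log\frac{a_n(k)}{a_n(n)}+\frac1N\Big[\sum_{k=0}^nB_k^n(x)b(k)-x\,b(n)\Big] \tag{2.3}$$

*vanishes at $0$ and $1$ and is negative in $(0,1)$.*

The values at the end points follow from $b(0)=0$ and direct substitution. For the rest we start from a classical identity, whose Poisson version is used in entropy estimation [9]. Let $\psi=\Gamma'/\Gamma$, so that $\psi(y+1)=\psi(y)+1/y$.

**Lemma 2** *For $0<x\le1$,*

$$\log x=\sum_{k=0}^nB_k^n(x)\,[\psi(k+1)-\psi(\nu)]-T(x),\qquad T(x):=\int_x^1\frac{(1-t)^n}{t}\,dt.$$

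PROOF. Both sides vanish at $x=1$. The derivative of the sum is

$$n\sum_{k=0}^{n-1}\frac{B_k^{n-1}(x)}{k+1}=\frac{1-(1-x)^n}{x},$$

so the right side has derivative $1/x$. $\square$

As in [4,8], we raise the degree by one, using

$$xB_k^n=\frac{k+1}\nu B_{k+1}^\nu,\qquad(1-x)B_k^n=\frac{\nu-k}\nu B_k^\nu. \tag{2.4}$$

After Lemma 2 is inserted into (2.3), the coefficients of $B_0^\nu$ and $B_\nu^\nu$ vanish, and we obtain

$$\nu g(x)=\sum_{k=1}^nc_kB_k^\nu(x)-\nu xT(x), \tag{2.5}$$

$$c_k=k\Big[\psi(k)-\psi(\nu)+\log\frac{a_n(n)}{a_n(k-1)}\Big]+\frac{k\,b(k-1)+(\nu-k)b(k)-k\,b(n)}N. \tag{2.6}$$

The next lemma controls the first bracket.

**Lemma 3** *Let $h(y):=\psi(y)-\log(y-\frac14)+\frac1{4y}$. For $y\ge1$,*

$$-\frac5{96y^2}\le h(y)<h(y+1)<0.$$

PROOF. The difference

$$\delta(y):=h(y+1)-h(y)=\frac3{4y}+\frac1{4(y+1)}-\log\frac{4y+3}{4y-1}$$

tends to zero at infinity, and

$$-\delta'(y)=\frac{20y^2+6y-9}{4y^2(y+1)^2(16y^2+8y-3)}.$$

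Hence

$$0<-\delta'(y)\le\frac5{16y^2(y+1)^2}\le\frac5{48}\Big(\frac1{y^3}-\frac1{(y+1)^3}\Big).$$

Integration over $[y,\infty)$ gives $0<\delta(y)\le\frac5{96}\big(y^{-2}-(y+1)^{-2}\big)$. Since $h$ tends to zero at infinity, summation over $y,y+1,\dots$ proves the lemma. $\square$

The effect of $\tau$ is measured by

$$\sigma:=\log\Big(1+\frac\tau{\nu-1/4}\Big)-\frac\tau N\le\tau\Big(\frac1{\nu-1/4}-\frac1N\Big)\le\frac\tau{\nu^2}. \tag{2.7}$$

The last step uses $N-\nu+\frac14<1$ and $(\nu-\frac14)N\ge\nu^2$. For $3\le k\le n$, formula (2.6) becomes

$$c_k=k\,[h(k)-h(\nu)]-\frac{(\nu-k)(N-\nu)}{4\nu N}+k\sigma+\frac\tau N\mathbf 1_{\{k=n\}}.$$

The first term is negative by Lemma 3, and the second is at most $-1/(12\nu N)$. Since $nN\le\nu^2$, the last two terms together are at most $2\tau/N\le1/(24\nu N)$. Therefore

$$c_k<0\qquad\text{for } 3\le k\le n. \tag{2.8}$$

## 3 The Two Coefficients at the Boundary

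Let $0<x<1$ and put $z:=\nu x/(1-x)$. By (2.5) and (2.8),

$$\frac{g(x)}{x(1-x)^n}\le c_1+\frac{n\,c_2}{2\nu}\,z-\frac{T(x)}{(1-x)^n}. \tag{3.1}$$

We bound the integral from below by a rational function of $z$.

**Lemma 4** *If $C\ge3\nu/(4\nu+3)$, then*

$$\frac{T(x)}{(1-x)^n}\ge\frac{48}{49}\cdot\frac1{z+C}.$$

PROOF. The substitution $t=x+(1-x)v$ turns the left side into

$$I:=\int_0^1\frac{\nu(1-v)^n}{z+\nu v}\,dv.$$

By the Cauchy–Schwarz inequality,

$$\frac{36}{49}=\Big(\int_0^1\nu(1-v)^{n+\nu/6}dv\Big)^2\le I\int_0^1\nu(1-v)^{n+\nu/3}(z+\nu v)\,dv=\frac{3I}4\Big(z+\frac{3\nu}{4\nu+3}\Big).\qquad\square$$

For $K>0$, the maximum of $(A-Kz)(z+C)$ over $z\in\mathbb R$ is $(A+KC)^2/(4K)$. Thus the right side of (3.1) is negative if there are numbers $A$, $K>0$ and $C\ge3\nu/(4\nu+3)$ with

$$c_1\le A,\qquad\frac{n\,c_2}{2\nu}\le-K,\qquad\frac{(A+KC)^2}{4K}<\frac{48}{49}=0.9795\ldots \tag{3.2}$$

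To find them, set $\varepsilon:=\sigma-h(\nu)$. From (2.6) we get

$$\begin{aligned}c_1&=\psi(1)+\log2+\frac1{4\nu}+\frac{2\nu-3}{4N}+\varepsilon,\\ \frac{c_2}2&=\psi(2)-\log2+\frac1{4\nu}+\frac\nu{8N}+\varepsilon+\frac\tau{2N}\mathbf 1_{\{n=2\}}.\end{aligned} \tag{3.3}$$

Here $\psi(1)+\log2<0.116$ and $\psi(2)-\log2<-0.2703$. Lemma 3 and (2.7) give

$$\varepsilon\le\frac5{96\nu^2}+\frac1{48\nu^3}\le\frac{0.06}{\nu^2}. \tag{3.4}$$

*The case $n=2$.* We need slightly more than (3.4). The first inequality in (2.7) gives $\sigma<0.0006$, and $-h(3)=0.00548\ldots$, so $\varepsilon<0.0061$. Then (3.3) yields $c_1<0.414$ and $c_2/2<-0.0757$.

*The case $n=3$.* Here (3.3) and (3.4) yield $c_1<0.464$ and $c_2/2<-0.091$.

*The case $n\ge4$.* Put $w:=1/\nu\le1/5$. Then $\varepsilon\le0.012w$ and

$$\frac{2\nu-3}{4N}=\frac12-\frac{11w}{12+4w}\le\frac12-0.859w,\qquad\frac\nu{8N}=\frac18-\frac w{24+8w}\le\frac18-0.039w.$$

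Hence the first two conditions in (3.2) hold with

$$A(w):=0.616-0.59w,\qquad K(w):=(1-w)(0.145-0.225w).$$

With $C=3/4$, the third condition says that

$$2\sqrt{\tfrac{48}{49}K(w)}-\tfrac34K(w)-A(w)>0.$$

The left side is concave on $[0,1/5]$, since $K$ is a convex quadratic and $\sqrt K$ is the geometric mean of two positive affine functions. It is therefore enough to check $w=0$ and $w=1/5$.

The four remaining checks are listed below.

| Case | $A$ | $K$ | $C$ | $(A+KC)^2/(4K)$ |
|---|---|---|---|---|
| $n=2$ | $0.414$ | $0.0504$ | $0.6$ | $<0.979$ |
| $n=3$ | $0.464$ | $0.068$ | $0.75$ | $<0.976$ |
| $w=1/5$ | $0.498$ | $0.08$ | $0.75$ | $<0.974$ |
| $w=0$ | $0.616$ | $0.145$ | $0.75$ | $<0.906$ |

Thus (3.2) can be satisfied for every $n\ge2$, which proves Theorem 1.

## 4 Passage to Several Variables

We now consider the rule

$$q_j(\alpha):=\frac{a_n(\alpha_j)}{S(\alpha)},\qquad S(\alpha):=\sum_{i=0}^ma_n(\alpha_i). \tag{4.1}$$

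For $n\le1$ only the weights $a_n(0)=1/2$ and $a_1(1)=2$ occur, and there is no parameter $\tau$.

A reduction to one variable by linearizing $\log S$ appears in [4, Section 6] and [14]. We linearize at the smallest possible value of $S$. This keeps equality at the vertices and gives a univariate problem that does not depend on $m$.

**Theorem 5** *For all $n\ge0$, $m\ge1$ and $0\le\tau\le1/(48\nu)$, the rule (4.1) satisfies*

$$\max_{u\in\Delta_m}F_{n,q}(u)=\log\Big(1+\frac m{2a_n(n)}\Big). \tag{4.2}$$

*The maximum is attained at the vertices and, for $n\ge2$, nowhere else. In particular, (1.3) holds.*

PROOF. Put $S_0:=a_n(n)+m/2$, and let $V:=\log(S_0/a_n(n))$ be the right side of (4.2). This is the value of $F_{n,q}$ at a vertex. For $n=0$ the rule is uniform, and $F_{0,q}\le\log(m+1)=V$.

Each count $\alpha_j$ is binomial with parameters $n$ and $u_j$. Hence

$$F_{n,q}(u)-V=\sum_{j=0}^mu_j\Big[\log u_j-\sum_{k=0}^nB_k^n(u_j)\log\frac{a_n(k)}{a_n(n)}\Big]+\mathbb E\log\frac{S(\alpha)}{S_0}. \tag{4.3}$$

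Let $n\ge2$. We have

$$S(\alpha)=n+\frac{m+1}2+\sum_jb(\alpha_j),\qquad S_0=n+\frac{m+1}2+b(n)\ge\nu+\frac14.$$

If the sample contains only one letter, then $S=S_0$. Otherwise $\sum_jb(\alpha_j)$ is at least $1$ for $n=2$, at least $3/4$ for $n=3$, and at least $1/2$ for $n\ge4$. So $S>S_0$, and in the three cases $SS_0$ is at least

$$4\cdot\tfrac{13}4,\qquad\tfrac{19}4\cdot\tfrac{17}4,\qquad(\nu+\tfrac12)(\nu+\tfrac14),$$

respectively. Each of these numbers exceeds the corresponding $N^2$ from (2.2). The inequality $\log t\le(t-1)/\sqrt t$ for $t\ge1$ now shows that, for every sample,

$$\log\frac{S(\alpha)}{S_0}\le\frac{S(\alpha)-S_0}N=\frac1N\sum_{j=0}^m\,[\,b(\alpha_j)-u_jb(n)\,].$$

We take expectations and insert the result into (4.3):

$$F_{n,q}(u)\le V+\sum_{j=0}^mg(u_j).$$

Both assertions for $n\ge2$ follow from Theorem 1.

For $n=1$ we always have $S=S_0$, and (4.3) reads

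$$V-F_{1,q}(u)=\sum_ju_j\varphi(u_j),\qquad\varphi(x):=-\log x-(1-x)\log4.$$

The nonnegativity of this sum is a known entropy inequality, cf. [10], and has a short proof. The function $\varphi$ decreases on $(0,\frac12]$ and vanishes at $\frac12$. This settles the case in which all $u_j\le\frac12$. Otherwise one coordinate is $1-x$ with $x<\frac12$, and all others are at most $x$. With $t:=1-2x$, the sum is then at least

$$x\varphi(x)+(1-x)\varphi(1-x)=t^2\log2-\sum_{k=1}^\infty\frac{t^{2k}}{2k(2k-1)}\ge0,$$

because the coefficients of the series add up to $\log2$. $\square$

We can now test the inequality $(n+1)F_{n,q}\le m/2$ for the original rule, that is, for $\tau=0$ and $n\ge2$. If $m=1$, the maximum is $\log\frac{4\nu+1}{4\nu-1}>\frac1{2\nu}$, so the inequality fails. If $m\ge2$, it holds, since

$$\log\Big(1+\frac{m/2}{\nu-1/4}\Big)\le\frac m2\log\Big(1+\frac1{\nu-1/4}\Big)\le\frac{m/2}{\sqrt{(\nu-1/4)(\nu+3/4)}}\le\frac m{2\nu}.$$

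The parameter $\tau$ removes the exception. From now on, $q^*$ denotes the rule (4.1) with $\tau=1/(48(n+1))$, and

$$V_{n,m}:=\max_uF_{n,q^*}(u).$$

**Corollary 6** *We have $V_{0,m}\le m\log2$, $V_{1,m}\le m\log\frac54$, and*

$$V_{n,m}\le\frac m{2(n+1)}\qquad\text{for all } n,m\ge1.$$

PROOF. By (4.2), $V_{n,m}\le mV_{n,1}$. This covers $n=0$ and $n=1$, since $\log\frac54<\frac14$. For $n\ge2$ put $y:=1/(2\nu)$. From $\coth t\le1/t+t/3$ we obtain

$$\frac1{e^y-1}\le\frac1y-\frac12+\frac y{12}=2a_n(n),$$

which is equivalent to $V_{n,1}\le y$. $\square$

## 5 A Lower Bound for Finite Samples

Lower bounds follow by averaging over a Dirichlet prior, as in [6,11,14]. We take all parameters equal to $2$. Each $u_j$ then has the Beta$(2,2m)$ distribution, and

$$\mathbb E\,\frac1{u_j}=2m+1. \tag{5.1}$$

The Bayes rule is the posterior mean, that is, the add-two rule. Let $\rho_{n,m}$ be its risk averaged over the prior.

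**Proposition 7** *For all $n\ge0$ and $m\ge1$,*

$$R_{n,m}\ge\rho_{n,m}\ge\frac m{2(n+1)}-\frac{2m^2}{(n+1)^2}.$$

PROOF. The first inequality holds for any Bayes risk. The posterior is a Dirichlet distribution with parameters $s_j=\alpha_j+2$, whose sum is $s=\nu+2m+1$. Under it, $u_j\log u_j$ has mean $(s_j/s)[\psi(s_j+1)-\psi(s+1)]$. We use the standard bounds

$$\frac1{2y}-\frac1{12y^2}\le\psi(y+1)-\log y\le\frac1{2y}.$$

They show that the posterior expected loss is

$$\sum_j\frac{s_j}s[\psi(s_j+1)-\log s_j]-[\psi(s+1)-\log s]\ge\frac m{2s}-\frac1{12s}\sum_j\frac1{s_j}.$$

By (2.4) and (5.1), $\mathbb E(1/s_j)\le\mathbb E\big(1/(\nu u_j)\big)=(2m+1)/\nu$. Since $(m+1)(2m+1)\le6m^2$ and $\nu\le s\le\nu+3m$, we conclude that

$$\rho_{n,m}\ge\frac m{2\nu}-\frac{3m^2}{2\nu^2}-\frac{m^2}{2\nu^2}.\qquad\square$$

Together with Corollary 6, this determines $R_{n,m}$ up to a relative error of $4m/(n+1)$.

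The upper bound is also nearly attained for a very small sample. Let $n=2$ and $m=1$, and suppose that a rule has risk at most $0.165$ at both vertices. After two equal letters it must give the other letter a probability of at most $1-e^{-0.165}<0.1522$. Its risk at $(\frac12,\frac12)$ is then at least $-\frac14\log(4\cdot0.1522\cdot0.8478)>0.165$. Thus $0.99/6\le R_{2,1}\le1/6$.

## 6 An Application to Bayesian Networks

Let $G$ be a directed acyclic graph on variables $X_1,\dots,X_r$. The variable $X_i$ takes $m_i+1\ge2$ values and has the set of parents $\pi(i)$. The network consists of all distributions

$$Q_\theta(\xi)=\prod_{i=1}^r\theta_i(\xi_i\mid\xi_{\pi(i)}).$$

There is one *row* $\theta_i(\cdot\mid y)\in\Delta_{m_i}$ for each variable $i$ and each configuration $y$ of its parents. Zero probabilities are allowed. We put

$$d:=\sum_{i=1}^rm_i\prod_{l\in\pi(i)}(m_l+1),\qquad M:=\max_i\;m_i\prod_{l\in\pi(i)}(2m_l+1), \tag{6.1}$$

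so that $d$ is the number of free parameters.

An estimator $\widehat Q$ maps $n$ independent observations from a source $P$ to an arbitrary distribution of $(X_1,\dots,X_r)$. With $D$ denoting the Kullback–Leibler divergence, define

$$R_n(G):=\inf_{\widehat Q}\sup_\theta\mathbb E\,D(Q_\theta\|\widehat Q),\qquad\overline R_n(G):=\inf_{\widehat Q}\sup_P\Big[\mathbb E\,D(P\|\widehat Q)-\min_\theta D(P\|Q_\theta)\Big].$$

The second supremum runs over all sources, so $R_n(G)\le\overline R_n(G)$.

Write $P(y)$ for the probability of a parent configuration, and $P_i(\cdot\mid y)$ for the conditional distribution of $X_i$ given it. Expanding $\log Q_\theta$ gives

$$D(P\|Q_\theta)-\min_{\theta'}D(P\|Q_{\theta'})=\sum_{i,y}P(y)\,D\big(P_i(\cdot\mid y)\,\|\,\theta_i(\cdot\mid y)\big), \tag{6.2}$$

where terms with $P(y)=0$ are omitted. The configuration $y$ occurs $k$ times in the sample with probability $B_k^n(P(y))$. Given $k$, the accompanying values of $X_i$ form an independent sample from $P_i(\cdot\mid y)$. We therefore need two further estimates for Bernstein sums.

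**Lemma 8** *For $n\ge3$, $m\ge1$ and $0\le x\le1$,*

$$x\sum_{k=0}^nB_k^n(x)V_{k,m}\le\frac m{2\nu}.$$

PROOF. By (2.4) the left side equals $\nu^{-1}\sum_{k=1}^\nu kV_{k-1,m}B_k^\nu(x)$. By Corollary 6 this is at most

$$\frac m{2\nu}\Big[1-B_0^\nu(x)+(2\log2-1)B_1^\nu(x)-\big(1-4\log\tfrac54\big)B_2^\nu(x)\Big].$$

We have $2\log2-1<0.4$, $1-4\log\frac54>0.107$ and $n/(2\nu)\ge3/8$. For $x<1$ and $z=\nu x/(1-x)$, the last three terms in the bracket thus add up to at most

$$(1-x)^\nu(-1+0.4z-0.04z^2)=-(1-x)^\nu(1-z/5)^2\le0.$$

At $x=1$ they vanish. $\square$

**Lemma 9** *For $n\ge0$, $m\ge1$ and $0<x\le1$,*

$$x\sum_{k=0}^nB_k^n(x)\rho_{k,m}\ge\frac m{2\nu}\Big(1-\frac{9m}{\nu x}\Big).$$

PROOF. Proposition 7 implies

$$\rho_{k,m}\ge\frac m{2(k+1)}-\frac{4m^2}{(k+1)(k+2)}.$$

We apply (2.4) once to the first term and twice to the second. This gives the lower bound

$$\frac m{2\nu}\big[1-(1-x)^\nu\big]-\frac{4m^2}{\nu^2x}.$$

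The claim follows from $(1-x)^\nu\le1/(\nu x)$ and $1+8m\le9m$. $\square$

Let $Q^*$ be the estimator that fills each row by applying $q^*$ to the observations belonging to that row, with their number as the sample size. By (6.2) and Lemma 8, every source $P$ satisfies

$$\mathbb E\,D(P\|Q^*)-\min_\theta D(P\|Q_\theta)\le\sum_{i,y}\frac{m_i}{2\nu}=\frac d{2\nu}\qquad\text{for } n\ge3. \tag{6.3}$$

For the lower bound, give the rows independent Dirichlet priors with all parameters equal to $2$. The likelihood factors over the rows, so they remain independent under the posterior; cf. [15]. Each row occurs at most once in the product $Q_\theta(\xi)$. Hence the Bayes estimator, which is the posterior mean of $Q_\theta$, applies the add-two rule to every row.

The probability $Q_\theta(y)$ of a parent configuration of $X_i$ does not depend on the rows of $X_i$. We may therefore average over those rows first. Then (6.2) and Lemma 9 give

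$$R_n(G)\ge\sum_{i,y}\frac{m_i}{2\nu}\Big(1-\frac{9m_i}\nu\,\mathbb E\,\frac1{Q_\theta(y)}\Big). \tag{6.4}$$

To bound the expectation, write

$$Q_\theta(y)=\sum_{\xi:\ \xi_{\pi(i)}=y}W(\xi)\prod_{l\in\pi(i)}\theta_l(\xi_l\mid\xi_{\pi(l)}),\qquad W(\xi):=\prod_{l\notin\pi(i)}\theta_l(\xi_l\mid\xi_{\pi(l)}).$$

The weights $W(\xi)$ in this sum add up to one, as one sees by summing out the free variables in reverse topological order. They are also independent of the rows of the variables in $\pi(i)$. Convexity of $1/t$ and (5.1) therefore yield

$$\mathbb E\,\frac1{Q_\theta(y)}\le\sum_{\xi:\ \xi_{\pi(i)}=y}\mathbb EW(\xi)\prod_{l\in\pi(i)}\mathbb E\,\frac1{\theta_l(\xi_l\mid\xi_{\pi(l)})}=\prod_{l\in\pi(i)}(2m_l+1).$$

Inserting this into (6.4) and recalling (6.3), we have proved the following theorem.

**Theorem 10** *For every Bayesian network $G$, with $d$ and $M$ as in (6.1), and every $n\ge3$,*

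$$\Big(1-\frac{9M}{n+1}\Big)\frac d{2(n+1)}\le R_n(G)\le\overline R_n(G)\le\frac d{2(n+1)}.$$

*The explicit estimator $Q^*$ achieves the upper bound.*

The theorem can be combined with the progressive mixture method [1,5] when the graph is unknown.

**Corollary 11** *Let $\mathcal G$ be a finite family of networks on the same variables, each with at most $d$ parameters, and let $\ell$ be an integer with $1\le\ell\le n-2$. There is an estimator $\widehat Q$ such that, for every source $P$,*

$$\mathbb E\,D(P\|\widehat Q)\le\min_{G\in\mathcal G}\min_\theta D(P\|Q_\theta)+\frac d{2(n-\ell+2)}+\frac{\log|\mathcal G|}\ell.$$

PROOF. Let $Z_1,\dots,Z_n$ be the observations and $Z_{n+1}$ a further independent copy. Put $t_0:=n-\ell+1\ge3$. For $t_0\le t\le n$, let $Q^*_{G,t}$ be the estimator of Theorem 10 based on $Z_1,\dots,Z_t$. Let $\overline Q_t$ be the mixture of these estimators over $G$, with weights proportional to $\prod_{s=t_0}^{t-1}Q^*_{G,s}(Z_{s+1})$. The normalizing constants telescope, so for each $G$,

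$$\prod_{t=t_0}^n\overline Q_t(Z_{t+1})\ge\frac1{|\mathcal G|}\prod_{t=t_0}^nQ^*_{G,t}(Z_{t+1}).$$

Take logarithms and expectations, and apply (6.3) with sample size $t$. By convexity of $D(P\|\cdot)$, the average $\widehat Q:=\ell^{-1}\sum_t\overline Q_t$ satisfies the stated bound. $\square$

For example, consider all tree-structured distributions of $r\ge2$ variables with $k$ values each, the class studied in [2]. Here $|\mathcal G|=r^{r-2}$, $d=(k-1)(1+(r-1)k)$ and $M<2k^2$. Suppose that $\log r=o(k^2)$ and $k^2=o(n)$, and choose $\ell=1+\lfloor n\sqrt{\log|\mathcal G|/d}\rfloor$. Corollary 11 and the lower bound for a single tree show that the minimax risk is $(1+o(1))\,d/(2n)$. In this range the leading constant is the same whether or not the tree is known.
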